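# Optimal values beyond the Bézout bound and the separation of semi-algebraic sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the nonzero optimal value of a polynomial optimization problem can be, when the input has $n$ variables, degree $d$ and bitsize $\tau$. The classical examples need about $d^n\tau$ bits, as Bézout's theorem suggests, while the bound of Jeronimo, Perrucci and Tsigaridas has an additional factor $2^n$. We prove that an exponential factor is necessary. For $d\ge 10^4$, $n\ge 11$ and $\tau$ above an absolute constant, we construct problems with equality and inequality constraints whose optimal value is positive and at most $2^{-\tau(1.05\,d)^{n-10}}$. Over the simplex, when $d\ge n^2$ and $\tau$ is large, we show that $d^n\tau$ is the correct order up to a factor $O(n)$.

We also determine the exponent of $d$ for the separation of semi-algebraic sets. For connected components of basic closed sets, one of which is compact, we lower it from $2n$ to the optimal $n$, for any number of components. Without compactness this fails: $k$ smooth algebraic sets can require the exponent $k(n-k-3)$, which is about $n^2/4$ for $k\approx n/2$.

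## 1 Introduction

Let $X\subset\mathbb R^n$ be a basic closed semi-algebraic set, let $f$ be a polynomial, and put $f^*:=\inf_{x\in X}f(x)$. All polynomials have degree at most $d$ and integer coefficients of absolute value at most $2^\tau$.

**Problem 1.** Find the smallest $\eta$ such that every finite nonzero $f^*$ satisfies $2^{-\eta}\le|f^*|\le 2^{\eta}$. Find also the best lower bound on a nonzero distance between semi-algebraic sets.

These quantities determine the precision needed to decide the sign of an optimal value, or to certify that two sets are disjoint.

For systems of equations over $\mathbb C$, the answer is governed by the Bézout number $d^n$. A nonzero coordinate of an isolated solution needs at most $d^n\tau$ bits, up to factors polynomial in $n$ and $\lg d$ [5, 9]. The chain
$$2^\tau x_1=1,\qquad x_{i+1}=x_i^{d}\tag{1}$$
shows that this is essentially sharp.

For the minimum over a compact connected component of $X$, Jeronimo, Perrucci and Tsigaridas [11] proved a lower bound with
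$$\eta=\widetilde O(n\,2^n d^n\tau).\tag{2}$$
The factor $2^n$ reflects the number of complex solutions of the Lagrange equations. Working in $2n$ variables, they deduced the bound
$$\eta=\widetilde O(n\,4^n d^{2n}\tau)\tag{3}$$
for the distance between two disjoint components, one of which is compact. El Hilany and Tsigaridas [8], also motivated by the separation problem, considered infima that are not attained. Under smoothness assumptions they obtained a bound in which the degree has exponent $n^2$.

To our knowledge, the known extremal examples are variants of (1), and none exceeds $d^n\tau$ by more than a factor polynomial in $n$. It is therefore tempting to regard $d^n\tau$ as the true order for optimal values; in [8], the bound (2) is abbreviated to $\widetilde O(nd^n\tau)$. For distances, the examples leave the exponent anywhere between $n$ and $2n$.

We show that optimal values can need exponentially more bits than the Bézout number predicts. We also show that the correct exponent for the distance between two sets is $n$ in the setting of (3), and $2n$ for unbounded sets.

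### 1.1 Presentation of the main results

**Theorem 1.** *There is an absolute constant $\tau_0$ with the following property. Let $d\ge10^4$, $n\ge11$ and $\tau\ge\tau_0$, and put $\eta=\tau(1.05\,d)^{n-10}$. There are a compact basic closed set $X\subset\mathbb R^n$, defined by $O(n)$ equalities and inequalities of size $(d,\tau)$, and a linear function $f$ with coefficients in $\{0,\pm1\}$, such that*
$$0<f^*\le 2^{-\eta}.$$
*There are also such examples with $|f^*|\ge2^\eta$. If $X$ is allowed to be unbounded, there are examples with $0<f^*\le2^{-\eta}$ in which $f^*$ is not attained.*

Thus the factor $2^n$ in (2) cannot be replaced by any subexponential function of $n$.

Over the simplex this excess does not occur. There, the upper bounds of [2, 9, 10] have order $d^n\tau$, while the sum of squares of a chain gives only $(d/2)^n\tau$. We close this gap for nonzero minima when $d\ge n^2$.

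**Theorem 2.** *Let $d>n\ge2$ and $\Delta=\{x\in\mathbb R^n_{\ge0}:\sum x_i\le1\}$. There is a polynomial $f$ of size $(d,\tau)$ with*
$$0<\Big|\min_\Delta f\Big|\le2^{-\tau(d-n)^n}.$$
*For every $f$ of size $(d,\tau)$, a nonzero minimum over $\Delta$ has absolute value at least $2^{-\eta}$, where $\eta=O\big(n(d+1)^n(\tau+n\lg d+d\lg n)\big)$.*

The second assertion is essentially known, and we include it for comparison. For $d\ge n^2$ and $\tau\ge n\lg d+d\lg n$, the two exponents differ by a factor $O(n)$.

#### Separation of semi-algebraic sets

For nonempty sets $C_1,\dots,C_k\subset\mathbb R^n$, with $k\ge2$, define
$$\operatorname{sep}(C_1,\dots,C_k):=\inf\Big\{\Big(\sum_{j=2}^k\|a_j-a_1\|^2\Big)^{1/2}: a_j\in C_j\Big\}.$$
For $k=2$ this is the Euclidean distance. In the next two theorems, $X_1,\dots,X_k\subset\mathbb R^n$ are nonempty basic closed sets defined by a total of $s\ge k$ polynomials of size $(d,\tau)$.

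**Theorem 3.** *Let $C_j$ be a connected component of $X_j$. Assume that $C_1$ is compact and that $C_1\cap\dots\cap C_k=\varnothing$. Then $\operatorname{sep}(C_1,\dots,C_k)\ge2^{-\eta}$, where*
$$\eta=O\big(nd\,(2d+2)^n(\tau+\lg s+n\lg d)\big).$$

For $k=2$ the hypotheses are those of (3), and the exponent is halved. The chain (1) shows that the exponent $n$ is optimal up to an additive constant.

**Theorem 4.**

1. *If $\operatorname{sep}(X_1,\dots,X_k)$ is positive, then it is at least $2^{-\eta}$, where $\eta=O\big(kn(2d+2)^{kn}(\tau+\lg s+kn\lg d)\big)$.*
2. *For $n\ge k+4$ there are smooth real algebraic sets $X_1,\dots,X_k$, defined by polynomials of size $(d,\tau)$, with*
$$0<\operatorname{sep}(X_1,\dots,X_k)\le2^{-\tau d^{\,k(n-k-3)}}.$$

So for fixed $k$ the exponent is $kn-O(1)$ for unbounded sets, while it drops to $n$ as soon as one set is compact. An exponent of order $n^2$, as in [8], is not needed for a single infimum; this already follows from quantifier elimination [3]. Theorem 4 shows that such an exponent does occur for the separation of several unbounded sets.

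#### What remains open

We do not determine the exact base of the exponential in Problem 1. For large $d$ it lies between $1.05\,d$ and about $2d$. Theorem 1 uses inequalities and does not cover small degrees. It also does not improve the known examples for the local Łojasiewicz exponent studied by Kollár [12]. The minimum constructed in Theorem 2 is negative, so the gap remains for positive polynomials.

### 1.2 Organization of the paper and proof strategies

In §2 we prove Theorem 1 by combining two ideas. First, as in geometric programming [7], one inequality $\sum y_{i-1}^E/y_i\le\text{const}$ enforces several steps of a chain at once. Second, an equation $p=0$ of less than full degree can be relaxed to $p=\varepsilon r$, where $r$ has full degree and $\varepsilon$ is tiny. It still enforces one step of the chain, but $p$ now also stands in for $r$ in the inequality, which raises the effective degree of the latter.

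The loss in the equation is paid once, while the gain in the inequality is collected five times. The use of a vanishing parameter to discard unwanted terms is borrowed from approximate bilinear algorithms [4].

In §3 we bound limits of critical values of penalty functions, using the deformation technique of [6, 11]. In §4 we prove Theorem 2. In §5 we prove Theorem 3 by a mountain pass argument, which stays in $\mathbb R^n$ and so avoids doubling the variables. We then prove Theorem 4 by letting several sets reuse the same auxiliary coordinates, which tend to zero at infinity. The Appendix states the two classical results that we use.

### 1.3 Notation

Throughout, $d\ge2$ and $\tau\ge1$ are integers, and $\lg$ is the logarithm in base 2. A polynomial has *size* $(d,\tau)$ if its degree is at most $d$ and its coefficients are integers of absolute value at most $2^\tau$. We write $\|g\|_1$ for the sum of the absolute values of the coefficients of $g$. The notation $\widetilde O$ hides polylogarithmic factors.

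A *basic closed* set has the form $\{g_1\ge0,\dots,g_s\ge0\}$; an equality counts as two inequalities. A semi-algebraic set has finitely many connected components, and these are path connected [3].

## 2 Optimal values beyond the Bézout bound

### 2.1 A polynomial identity

**Lemma 5.** *Let $m,B\ge1$. Put $\alpha=m+B-1$, $L=B\alpha$ and*
$$a=Y_1^{B}+Y_2^{B+1}+\dots+Y_m^{\alpha}.$$
*For every $i\le m$ there are $r_i,s_i,W_i\in\mathbb Z[Y_1,\dots,Y_m]$ such that*
$$a\,r_i-s_i=Y_i^{L}+W_i,\tag{4}$$
*where $r_i$ and $s_i$ have degree at most $L-B$, and every term of $W_i$ has degree greater than $L$.*

The point is that one multiplier $a$ serves all $m$ variables. For $m=B=2$ we have $a=Y_1^2+Y_2^3$, and the identities are
$$a\,Y_1^4=Y_1^6+Y_1^4Y_2^3,\qquad a\,(Y_2^3-Y_1^2)+Y_1^4=Y_2^6 .$$

*Proof.* Put $u_l=Y_l^{B+l-1}$ for $1\le l\le m$, and $u_l=0$ otherwise. Let $T$ be the $B\times\alpha$ matrix with entries $T_{\mu\nu}=u_{\nu-\mu+1}$. This is the band matrix familiar from Schwarzenberger's bundles [13]. Its entry $T_{\mu\nu}$ is zero or homogeneous of degree $B+\nu-\mu$.

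We first recall why every monomial of degree $B$ in $u_1,\dots,u_m$ is an integer combination of maximal minors of $T$. The diagonal term of the minor with columns $\nu_1<\dots<\nu_B$ is $u_{l_1}\cdots u_{l_B}$, where $l_\mu=\nu_\mu-\mu+1$. Every monomial of degree $B$ occurs in this way exactly once. By the rearrangement inequality, every other nonzero term $u_{l'_1}\cdots u_{l'_B}$ of the same minor satisfies $\sum (l'_\mu)^2>\sum l_\mu^2$. The assertion follows by descending induction on $\sum l_\mu^2$.

Since $B(B+i-1)\le L$, the monomial $Y_i^L$ is a multiple of $u_i^B$. By Cramer's rule there is therefore a vector $\rho\in\mathbb Z[Y]^\alpha$ with
$$T\rho=(Y_i^L,0,\dots,0)^{\mathsf T}.$$
In row $\mu$, take the homogeneous component of degree $L+1-\mu$. This shows that we may assume each $\rho_\nu$ to be homogeneous of degree $L-B+1-\nu$.

Put $r_i=\sum_\nu\rho_\nu$, so that $\deg r_i\le L-B$. The product $u_l\rho_\nu$ has degree $L+l-\nu$. Hence, for $1\le\mu\le B$, the component of $ar_i$ of degree $L+1-\mu$ is
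$$\sum_\nu u_{\nu-\mu+1}\rho_\nu=(T\rho)_\mu .$$
So the component of degree $L$ is $Y_i^L$, and those of degrees $L-B+1,\dots,L-1$ vanish. Let $s_i$ be the part of $ar_i$ of degree at most $L-B$, and let $W_i$ be the part of degree greater than $L$. ∎

From now on $m=5$ and $B=4$. Thus
$$\deg a=8,\qquad \deg r_i,\ \deg s_i\le28,\qquad L=32 .$$
We fix these polynomials, together with an integer
$$M\ge\sum_{i=1}^5\big(\|r_i\|_1+\|W_i\|_1\big).$$
They are independent of $n$, $d$ and $\tau$.

### 2.2 A block of six variables

Let $q\ge1$ be an integer. A *block* has an input variable $y_0$ and six new variables $y_1,\dots,y_6$. It also involves a variable $\varepsilon$, shared by all blocks. For $1\le i\le5$ we use the abbreviations
$$Y_i=\varepsilon\,y_{i-1}^{\,q},\qquad c=y_1y_2y_3y_4y_5,\qquad c_i=c/y_i,\qquad p=y_6-y_5^{20q}.$$
The block consists of one equation and one inequality:
$$p=\varepsilon\sum_{i=1}^5c_i\,r_i(Y),\tag{5}$$
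$$a(Y)\,p-\varepsilon\sum_{i=1}^5c_i\,s_i(Y)\ \le\ 7\,\varepsilon^{33}c .\tag{6}$$

Each $Y_i$ has degree $q+1$. So $a(Y)p$ has degree $28q+8$, and the terms $\varepsilon c_ir_i(Y)$ and $\varepsilon c_is_i(Y)$ have degree at most $28q+33$. Both constraints therefore have degree at most $28q+33$. Their coefficients are bounded by an absolute constant.

The right side of (5) does not involve $y_6$, so (5) determines $y_6$ from the other variables. If $\varepsilon,y_0,\dots,y_5\in[0,1]$, it gives
$$|y_6-y_5^{20q}|\le M\varepsilon.\tag{7}$$

**Lemma 6.** *Assume that $\varepsilon>0$, that $M\varepsilon\le y_i\le1$ for $0\le i\le6$, and that (5) holds. Put*
$$S=\sum_{i=1}^5\frac{y_{i-1}^{32q}}{y_i}.$$

1. *We have $y_6\ge\frac12y_5^{20q}$.*
2. *If (6) holds, then $S\le8$. In particular, $y_i\ge\frac18y_{i-1}^{32q}$ for $1\le i\le5$.*
3. *If $S\le6$, then (6) holds.*

*Proof.* By (7), $y_5^{20q}\le y_6+M\varepsilon\le2y_6$, which proves part 1.

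By (5) and (4), the left side of (6) equals
$$\varepsilon\sum_{i=1}^5c_i\big(Y_i^{32}+W_i(Y)\big)=\varepsilon^{33}c\,(S+\omega),\qquad\text{where}\quad\omega=\sum_{i=1}^5\frac{W_i(Y)}{\varepsilon^{32}y_i}.$$
We have $0\le Y_l\le\varepsilon\le1$, and all terms of $W_i$ have degree at least 33. Hence $|W_i(Y)|\le\|W_i\|_1\varepsilon^{33}$. Since $y_i\ge M\varepsilon$, it follows that $|\omega|\le1$.

As $\varepsilon^{33}c>0$, the inequality (6) is equivalent to $S+\omega\le7$. This proves parts 2 and 3. ∎

So, up to constants, a block raises its input to the power
$$\Lambda:=20q\,(32q)^5 .$$
Six steps of the chain (1) in degree $28q$ give only $(28q)^6$. The ratio is
$$\frac{\Lambda}{(28q)^6}=\frac57\Big(\frac87\Big)^5=\frac{163840}{117649}>1.0567^6 .\tag{8}$$

### 2.3 Proof of Theorem 1

Put $q=\lfloor(d-33)/28\rfloor$ and $b=\lfloor(n-5)/6\rfloor\ge1$. We use the $6b+3$ variables $y_0,\dots,y_{6b},\varepsilon,z$. For $0\le j<b$ we impose (5) and (6) on $y_{6j},\dots,y_{6j+6}$. We add the constraints
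$$2^\tau y_0=1,\qquad \varepsilon z=1,\qquad y_{6b}^2\le\varepsilon,\qquad M\varepsilon\le y_j\le1\quad(0\le j\le6b).\tag{9}$$
The remaining variables, of which there are at least two, are set to zero. This defines $X$, and we take $f=y_{6b}$. Choose $\tau_0\ge\lg(64M)$ so that $2^{\tau_0}$ also bounds the coefficients of (5) and (6). All constraints then have size $(d,\tau)$.

*The set $X$ is compact and $f$ is positive on it.* The second and third constraints in (9) force $\varepsilon>0$, so Lemma 6 applies to every block. Starting from $y_0=2^{-\tau}$, parts 1 and 2 bound each $y_j$ from below by a positive number that is independent of the point of $X$. The same then holds for $\varepsilon\ge y_{6b}^2$. Hence $z=1/\varepsilon$ is bounded, and $X$ is compact.

*The set $X$ contains a point where $f$ is small.* Put $\bar y_0=2^{-\tau}$, and for $j\ge1$ put
$$\bar y_j=\begin{cases}\bar y_{j-1}^{\,20q}&\text{if }6\mid j,\\ \bar y_{j-1}^{\,32q}&\text{otherwise.}\end{cases}$$
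The smallest of these numbers is $\theta:=\bar y_{6b}=2^{-\tau\Lambda^b}$. Take $\varepsilon=\theta^{3/2}$ and $z=1/\varepsilon$. Since $\theta^{1/2}\le2^{-\tau q}\le1/(64Mq)$, we have
$$M\varepsilon\le\frac{\bar y_j}{64q}\qquad\text{for all }j.\tag{10}$$

If $j$ is a positive multiple of 6, define $y_j$ by (5). Otherwise put $y_j=\bar y_j$. By induction on the blocks, (7) and (10) give
$$|y_j-\bar y_j|\le\frac{\bar y_j}{64q},$$
and hence $M\varepsilon\le y_j\le1$. Also $y_{6b}^2\le4\theta^2\le\varepsilon$. So (9) holds.

In each block, the first term of $S$ is at most $(1+1/(64q))^{32q}\le2$, and the other four terms equal 1. By Lemma 6(3), the inequality (6) holds. The point therefore lies in $X$, and
$$0<f^*\le2\theta=2^{1-\tau\Lambda^b}.$$

*The size of the exponent.* We have $28q\ge d-60$. By (8) and $d\ge10^4$,
$$\Lambda^{1/6}\ge1.0567\,(d-60)\ge1.05\,d+3 .$$
As $6b\ge n-10\ge1$, we get $\Lambda^b\ge(1.05\,d)^{n-10}+3$. Hence $f^*\le2^{-\eta}$.

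*The two variants.* The minimum of $-z$ over $X$ is at most $-\theta^{-3/2}\le-2^\eta$. For an infimum that is not attained, take two of the unused variables $v,w$ and replace $v=w=0$ by $vw=1$, $v\ge0$. The infimum of $y_{6b}+v$ over the new set is the number $f^*$ above, and it is not attained because $v>0$. ∎

## 3 Limits of critical values and bounds on the infimum

Fix integers $\delta\ge2$ and $N\ge1$, and put
$$G=x_1^\delta+\dots+x_n^\delta,\qquad h=1+(n+1)\,\delta^n\lg\big(\delta(2N+n)\big).$$

**Definition 7.** A semi-algebraic $C^1$ function $\varphi:\mathbb R^n\to\mathbb R$ is *admissible* if there are finitely many integer polynomials, called its *pieces*, with the following properties. Each piece $P$ satisfies $\deg P<\delta$ and $\|P\|_1\le N$. At every point, $\varphi$ has the same value and gradient as one of its pieces.

Our main example is the *penalty function* of a set $\{g_1\ge0,\dots,g_s\ge0\}$,
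$$\Phi=\sum_{i=1}^s\min(g_i,0)^2 .$$
It vanishes exactly on the set, and its pieces are the sums $\sum_{i\in I}g_i^2$. If the $g_i$ have size $(d,\tau)$, then $\Phi$ is admissible for
$$\delta=2d+2,\qquad N=s\,4^\tau(d+1)^{2n}.\tag{11}$$
With these parameters, $h=O\big(n(2d+2)^n(\tau+\lg s+n\lg d)\big)$.

**Lemma 8.** *Let $Q$ and $P$ be pieces of admissible functions. There is a polynomial $R\in\mathbb Z[\lambda,\mu,z]$, with coefficients of absolute value at most $2^{h-1}$, such that for $\mu\ne0$ the polynomial $R(\lambda,\mu,\cdot)$ is nonzero and vanishes at every critical value of $F=Q+\lambda P+\mu G$.*

*Proof.* Let $R$ be the resultant of $\partial_1F,\dots,\partial_nF,z-F$, taken in degrees $\delta-1,\dots,\delta-1,\delta$. For $\mu\ne0$, the leading forms of the partial derivatives are $\mu\delta x_i^{\delta-1}$. So the partial derivatives have no common zero at infinity, and finitely many in $\mathbb C^n$. Hence $R(\lambda,\mu,\cdot)$ vanishes exactly at the finitely many complex critical values of $F$.

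On the torus $|\lambda|=|\mu|=|z|=1$, each of the $n+1$ polynomials has 1-norm at most $\delta(2N+n)$. Theorem A gives $|R|\le2^{h-1}$ there. By Cauchy's integral formula, the same bound holds for the coefficients of $R$. ∎

We use Lemma 8 together with two elementary facts.

- **(L1)** Suppose that a nonzero polynomial $R(t,w)$ vanishes at points $(t_j,w_j)\to(0,w)$, with $t_j\ne0$. Then the lowest nonzero coefficient of $R$ with respect to $t$ vanishes at $w$. Here $w$ may be a tuple.
- **(L2)** If a nonzero univariate integer polynomial has coefficients bounded by $2^{h-1}$, then its nonzero roots have absolute value in $[2^{-h},2^h]$.

The first follows by dividing out a power of $t$. The second is Cauchy's bound.

**Proposition 9.** *Let $\Phi\ge0$ and $\varphi$ be admissible, and put $X=\Phi^{-1}(0)$. Let $\gamma$ be one of the following numbers.*

1. *The minimum of $\varphi$ on $X\cap\overline U\neq\varnothing$, where $U$ is a bounded open set that contains all the minimizers.*
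2. *The infimum of $\varphi$ on $X$, provided that it is finite and $\delta$ is even.*

*Then $\gamma=0$ or $2^{-h}\le|\gamma|\le2^h$.*

*Proof.* In case 2 put $U=\mathbb R^n$, and note that $\varphi+uG$ tends to $+\infty$ at infinity for every $u>0$. For $t,u>0$ define
$$\gamma(t,u)=\min_{\overline U}\big(\Phi/t+\varphi+uG\big),\qquad\gamma(u)=\min_{X\cap\overline U}(\varphi+uG).$$
In both cases $\gamma(u)\to\gamma$ as $u\to0$, and for small $u$ the minimizers defining $\gamma(u)$ lie in $U$.

Fix such a $u$. Since $\gamma(t,u)\le\gamma(u)$, the minimizers defining $\gamma(t,u)$ stay bounded as $t\to0$, and $\Phi$ tends to zero along them. Their limit points are thus minimizers for $\gamma(u)$. Hence $\gamma(t,u)\to\gamma(u)$, and for small $t$ the minimizers lie in $U$.

It follows that $t\,\gamma(t,u)$ is a critical value of $Q+tP+tuG$, for some pieces $Q$ of $\Phi$ and $P$ of $\varphi$. Let $R$ be given by Lemma 8. The polynomial $R(t,tu,tz)\in\mathbb Z[t,u,z]$ has the same coefficients as $R$, and it vanishes at $z=\gamma(t,u)$.

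There are finitely many pairs $(Q,P)$. By (L1), for one of them the lowest nonzero coefficient with respect to $t$, say $R_1(u,z)$, vanishes at $(u,\gamma(u))$. One pair occurs in this way for a sequence $u\to0$. By (L1) again, $\gamma$ is a root of the lowest nonzero coefficient of $R_1$ with respect to $u$. We conclude by (L2). ∎

## 4 Optimization over the simplex

*Proof of Theorem 2.* Name the variables $x_0,\dots,x_{n-1}$. Put $x_n=1$, $E=d-n+1\ge2$ and $\pi=x_0^{E-1}x_1\cdots x_{n-1}$. Define
$$f=\pi\cdot\Big(2^\tau\frac{x_0}{x_1}+\sum_{i=1}^{n-1}\frac{x_i^E}{x_0^{E-1}x_{i+1}}-1\Big).$$
This is a polynomial of size $(d,\tau)$ whose only negative term is $-\pi$. So $f$ can be negative on $\Delta$ only where all coordinates are positive. At such a point put $y_i=x_i/x_0$ for $1\le i\le n$. The factor in parentheses becomes
$$\frac{2^\tau}{y_1}+\sum_{i=1}^{n-1}\frac{y_i^E}{y_{i+1}}-1 .\tag{12}$$

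If $f<0$, then $y_1>2^\tau$ and $y_{i+1}>y_i^E$. Hence $x_0=1/y_n<2^{-\tau E^{n-1}}$, and
$$|f|\le\pi\le x_0^{E-1}\le2^{-\tau(d-n)^n}.$$
Now take $y_1=2n\,2^\tau$ and $y_{i+1}=2n\,y_i^E$. Then (12) equals $-1/2$, and $x_0,\dots,x_{n-1}$ are all at most $1/(2n)$. So $f$ does take negative values on $\Delta$. This proves the first assertion.

For the second, choose a face of $\Delta$ of smallest dimension that contains a minimizer. If it is a vertex, the minimum is an integer. Otherwise all minimizers in this face lie in its relative interior.

Parametrize the face by a standard simplex of the same dimension. The restriction of $f$ is an integer polynomial of degree at most $d$, with 1-norm at most $N=2^\tau(d+1)^n(n+1)^d$. Apply Proposition 9(1) with $\Phi=0$, $\delta=d+1$, and $U$ the interior of this simplex. ∎

## 5 Separation of semi-algebraic sets

### 5.1 The case of a compact component

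The next lemma says that a compact component is surrounded by a barrier of height at least $2^{-h}$. The barrier separates it both from the other components and from infinity.

**Lemma 10.** *Let $\delta$ be even, let $\Phi\ge0$ be admissible, and let $C$ be a compact connected component of $X=\Phi^{-1}(0)$. Let $0\le\sigma<2^{-h}$, and let $K$ be the connected component of $\{\Phi\le\sigma\}$ that contains $C$. Then $K$ is compact and $K\cap X=C$.*

*Proof.* Choose a bounded open set $U\supset C$ with $\overline U\cap X=C$. Then $\beta:=\min_{\partial U}\Phi$ is positive. Fix $x_0\in C$ and put $\Phi_t=\Phi-tG$. For small $t>0$ we have $\Phi_t(x_0)\le0$ and $\Phi_t\ge\beta/2$ on $\partial U$. Moreover, $\Phi_t$ tends to $-\infty$ at infinity.

Suppose that $K$ is unbounded or meets $X\setminus C$. In either case, for each $t>0$ there is a point $x_t\in K\setminus\overline U$ with $\Phi_t(x_t)\le0$. A path in $K$ joins $x_0$ to $x_t$, and $\Phi_t\le\sigma$ along it. By Theorem B, for small $t$ the function $\Phi_t$ has a critical value $z_t\in[\beta/2,\sigma]$.

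Choose a sequence $t\to0$ along which $z_t$ converges and is a critical value of $Q-tG$, for one fixed piece $Q$ of $\Phi$. By Lemma 8 with $P=0$, the polynomial $R(0,-t,z)$ is nonzero and vanishes at $(t,z_t)$. By (L1) and (L2), the limit of $z_t$ is zero or at least $2^{-h}$. But it lies in $[\beta/2,\sigma]$, a contradiction. ∎

*Proof of Theorem 3.* We use the parameters (11). Let $\Phi_j$ be the penalty function of $X_j$, and put $\Psi_j=\Phi_1+\dots+\Phi_j$. All these functions are admissible.

Since $C_1$ is compact and the $C_j$ are closed, $\rho:=\operatorname{sep}(C_1,\dots,C_k)$ is attained at some points $a_j\in C_j$. We may assume that $\rho\le1$. Let $\mathcal B$ be the closed ball of radius $\rho$ about $a_1$. It contains every $a_j$.

Apply Proposition 9(1) with $\Phi=\Phi_1$, $\varphi=\pm x_i$, and an open set that isolates $C_1$ in $X_1$. It shows that the coordinates of $a_1$ have absolute value at most $2^h$. On $\mathcal B$, the gradient of each defining polynomial therefore has norm at most
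$$\Gamma:=ndN\,2^{(h+1)d}.$$
Each defining polynomial is nonnegative at some point of $\mathcal B$. Hence
$$\Psi_k\le\sigma:=s\,(2\Gamma\rho)^2\qquad\text{on }\mathcal B .$$
If $\sigma\ge2^{-h}$, then $\rho\ge2^{-O(dh)}$, which is the required bound. So assume that $\sigma<2^{-h}$.

Let $K_j$ be the connected component of $\{\Psi_j\le\sigma\}$ that contains $\mathcal B$. Then $K_1\supset K_2\supset\dots\supset K_k$. By Lemma 10, $K_1$ is compact, and so are all the $K_j$. Put $Z_j=K_j\cap\Psi_j^{-1}(0)$. We prove by induction that
$$\varnothing\ne Z_j\subset C_1\cap\dots\cap C_j .\tag{13}$$
For $j=k$ this contradicts the hypothesis. For $j=1$, Lemma 10 gives $Z_1=C_1$.

Assume (13) for some $j<k$. Let $D$ be the connected component of $X_{j+1}\cap\{\Psi_j\le\sigma\}$ that contains $a_{j+1}$. Then $D\subset C_{j+1}$. On $D$ we have $\Psi_{j+1}=\Psi_j\le\sigma$, so $D\subset K_{j+1}$. In particular, $D$ is compact.

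Choose a bounded open set $U\supset D$ with
$$\overline U\cap X_{j+1}\cap\{\Psi_j\le\sigma\}=D .$$
All minimizers of $\Psi_j$ on $X_{j+1}\cap\overline U$ lie in $D$, and the minimum is at most $\sigma<2^{-h}$. By Proposition 9(1), with $\Phi=\Phi_{j+1}$ and $\varphi=\Psi_j$, the minimum is zero. So $\Psi_{j+1}$ vanishes at some point $\zeta\in D$.

Let $Z$ be the connected component of $\Psi_{j+1}^{-1}(0)$ through $\zeta$. It lies in $K_{j+1}$, so it is compact, and Lemma 10 gives $Z_{j+1}=Z$. The set $Z$ is a connected subset of $X_{j+1}$ that contains $\zeta\in C_{j+1}$, so $Z\subset C_{j+1}$. Finally, $Z_{j+1}\subset Z_j$. This proves (13) for $j+1$. ∎

### 5.2 Separation at infinity

*Proof of Theorem 4.* The square of $\operatorname{sep}(X_1,\dots,X_k)$ is the infimum of a quadratic polynomial, of 1-norm at most $4kn$, over $X_1\times\dots\times X_k\subset\mathbb R^{kn}$. Part 1 follows from Proposition 9(2) and (11), applied in $kn$ variables.

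For part 2, put $\ell=n-k-3\ge1$ and $E=d^{\ell}$. Name the $n$ variables
$$v_1,\dots,v_k,\quad\varepsilon,\quad z,\quad\xi_0,\dots,\xi_\ell .$$
The set $X_j$ is defined by
$$\varepsilon z=1,\qquad\varepsilon^{d-1}\xi_{i+1}=\xi_i^{\,d}\quad(0\le i<\ell),\qquad\xi_\ell=\varepsilon v_j,$$
together with
$$\begin{cases}2^\tau\xi_0=\varepsilon\ \text{ and }\ v_k=0&\text{if }j=1,\\ \xi_0=\varepsilon v_{j-1}&\text{if }j\ge2.\end{cases}$$
All these polynomials have size $(d,\tau)$.

Write $v_0=2^{-\tau}$. Apart from the condition $v_k=0$ on $X_1$, the equations of $X_j$ say that
$$\varepsilon\ne0,\qquad z=1/\varepsilon,\qquad\xi_i=\varepsilon\,v_{j-1}^{\,d^i},\qquad v_j=v_{j-1}^E .$$
So $X_j$ is the graph of a regular map over an open subset of an affine space. In particular, it is smooth.

Put $\bar v_i=2^{-\tau E^i}$. Choose points $a_j\in X_j$ with a common value of $\varepsilon$, and with $v_i=\bar v_i$ for all $i<k$. Take $v_k=\bar v_k$ in $a_k$, and $v_k=0$ in the other points. As $\varepsilon\to0$, all the coordinates $\xi_i$ tend to zero. Hence
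$$\operatorname{sep}(X_1,\dots,X_k)\le\bar v_k=2^{-\tau d^{\,k(n-k-3)}} .$$

Suppose that the separation is zero. Then there are $k$ sequences, one in each $X_j$, whose mutual distances tend to zero. On $X_1$ we have $v_1=\bar v_1$, so $v_1\to\bar v_1$ along all of them. If $v_{j-1}\to\bar v_{j-1}$ along all of them, the relation $v_j=v_{j-1}^E$ on $X_j$ gives $v_j\to\bar v_j$ along all of them. Thus $v_k\to\bar v_k>0$ along the sequence in $X_1$. This is impossible, because $v_k=0$ on $X_1$. ∎

## Appendix: Useful results and bounds

**Theorem A** (size of the resultant [14]). *Let $f_0,\dots,f_n\in\mathbb C[x_1,\dots,x_n]$ have degrees at most $d_0,\dots,d_n$. Their resultant, taken in these degrees, satisfies*
$$|\operatorname{Res}(f_0,\dots,f_n)|\le\prod_{i=0}^n\|f_i\|_1^{\,\prod_{j\ne i}d_j}.$$

**Theorem B** (mountain pass theorem, finite-dimensional form; see [1]). *Let $\psi:\mathbb R^n\to\mathbb R$ be a $C^1$ function with $|\psi(x)|\to\infty$ as $\|x\|\to\infty$. Let $U$ be a bounded open set, and let $x_0\in U$ and $x_1\notin\overline U$ satisfy*
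$$\max\{\psi(x_0),\psi(x_1)\}<\min_{\partial U}\psi .$$
*Then the infimum, over all paths from $x_0$ to $x_1$, of the maximum of $\psi$ along the path is a critical value of $\psi$.*
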